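# The Price of Hierarchical Consistency in Associative Hierarchical Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper measures how much an associative hierarchical random field (AHRF) gives up by being *hierarchically consistent*. This is the local majority condition under which its range moves are proved to be transformationally optimal.

For two labels and an even number $n$ of pixels, consider the non-negative AHRF energies that vanish on constant labellings. The worst-case factor to which consistent AHRFs approximate them is exactly $n/2$. For three or more labels the factor is exactly $n-1$ on sums of label-wise graph cut functions, and is infinite on general AHRFs. The lower bounds allow any depth, size and overlap of segments. The matching constructions use freely chosen inter-layer weights.

We also prove additive bounds. With three or more labels, no consistent AHRF approximates a unit label cost with error below $1/2-O(1/n)$, although a constant has error $1/2$. An error of $1/4-O(1/n)$ is forced by models that exceed the majority threshold by any fixed amount. In contrast, when the binary energies above are symmetric in the two labels, the factor is $O(\log n)$.

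**Index Terms**—Conditional Random Fields, Higher-Order Potentials, Submodular Functions, Expressive Power.

## 1 Introduction

Semantic segmentation draws on cues defined over pixels, segments and groups of segments. The AHRF of Ladický et al (2014) combines them in one energy by giving each segment an auxiliary variable, which takes either an object label or a free label. The central guarantee of that work is that range moves on the pairwise form of the model are optimal moves for the higher-order energy on the pixels.

This guarantee assumes hierarchical consistency: a segment can profit from a label only if most of its children carry that label. The assumption looks mild. It constrains one variable at a time, and leaves the modeller free to add layers, overlapping segmentations and connections between segments. One might hope to use this freedom to rewrite any AHRF in consistent form, at least approximately, and so extend the guarantee to the whole model class.

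In this work we show that this is impossible, and determine the size of the loss.

### 1.1 An Example

Divide the image into regions $T$ and $H$. Charge one unit if *cow* appears somewhere in $T$ while some pixel of $H$ is not *cow*. This contextual potential is an AHRF with two auxiliary variables, and each of its expansion moves is a single graph cut.

We show that a consistent model with the same zero-cost labellings cannot make this charge only once. It must charge some labelling linearly many times.

### 1.2 Overview of the Paper

Section 2 defines the model and states three theorems, and section 3 compares them with earlier work. Section 4 proves the multiplicative lower bounds. These use labellings of exactly zero cost, so section 5 gives a second argument that tolerates additive error. Section 6 contains the graph constructions for the upper bounds.

## 2 Random Field Formulation

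Let $\mathcal V$ be a set of $n\ge2$ pixels and $\mathcal L$ a set of at least two labels. Given $\mathbf x\in\mathcal L^{\mathcal V}$, we write $X_l$ for the set of pixels with label $l$. The indicator function is $\Delta(\cdot)$. A set function is *modular* if it is additive up to a constant.

### 2.1 Hierarchical Random Fields

An AHRF has finitely many auxiliary variables, arranged in layers above the pixels and taking values in $\mathcal L\cup\{L_F\}$. Each auxiliary variable $z$ has:

- children $d$ in the layer below, with weights $w_{zd}\ge0$;
- for each label $l$, a slope $k_z^l\ge0$ and a reward $r_z^l=\gamma_z^{\max}-\gamma_z^l\ge0$;
- connections of strength $K^l_{zz'}=K^l_{z'z}\ge0$ to other auxiliary variables.

If $Y_l$ is the set of auxiliary variables labelled $l$, the energy is

$$E(\mathbf x,\mathbf y)=\kappa+P(\mathbf x)+\sum_{l\in\mathcal L}C_l(X_l\cup Y_l),\tag{1}$$

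where

$$C_l(Z)=\sum_{i\in Z\cap\mathcal V}\psi_i(l)-\sum_{z\in Z\setminus\mathcal V}r_z^l+\sum_{z\in Z,\,d\notin Z}w_{zd}k_z^l+\sum_{z\in Z,\,z'\notin Z}K^l_{zz'}.$$

The last two sums are the potentials in eqs. (16) and (44) of Ladický et al (2014). The term $P=\sum_{ij}\psi_{ij}(x_i,x_j)$ consists of non-negative pixel potentials with $\psi_{ij}(l,l)=0$. The constant $\kappa$ and the unary terms $\psi_i$ are arbitrary, and all parameters are finite. The *energy of the AHRF* is $E(\mathbf x)=\min_{\mathbf y}E(\mathbf x,\mathbf y)$.

As in Russell et al (2010), the weights $w_{zd}$ need not be proportional to segment areas. Our lower bounds allow this freedom, and our upper bounds use it.

Each $C_l$ is a linear term plus a directed cut:

$$C_l(Z)=\sum_{p\in Z}\nu_p+\sum_{p\in Z,\,q\notin Z}e_{pq},\qquad e_{pq}\ge0.\tag{2}$$

For $X\subseteq\mathcal V$, define $F_l(X)=\min_Y C_l(X\cup Y)$ over sets $Y$ of auxiliary variables. We call a minimiser *$l$-optimal for $X$*.

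The quantity $C_l(Z)+C_l(Z')-C_l(Z\cap Z')-C_l(Z\cup Z')$ is the total weight of the arcs between $Z\setminus Z'$ and $Z'\setminus Z$. Hence $F_l$ is submodular, and we have the following standard fact.

**Uncrossing.** Suppose $F_l(X)+F_l(X')=F_l(X\cap X')+F_l(X\cup X')$, as always happens when $X\subseteq X'$. Let $Y$ and $Y'$ be $l$-optimal for $X$ and $X'$. Then $Y\cap Y'$ and $Y\cup Y'$ are $l$-optimal for $X\cap X'$ and $X\cup X'$. Moreover, no arc of positive weight joins the two set differences of $X\cup Y$ and $X'\cup Y'$.

### 2.2 Hierarchical Consistency

An AHRF is *consistent* if the following holds in every labelling of all its variables. If $z$ has a label $l\in\mathcal L$, and changing $z$ alone to $L_F$ does not lower the energy, then the children labelled $l$ carry more than half of $\sum_d w_{zd}$.

This is condition (39) of Ladický et al (2014). The energy inequality is printed there in the opposite direction, and we use the direction that the accompanying text requires. Their sufficient condition (43) is, in our notation,

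$$r_z^l+\sum_p w_{pz}k_p^l+\sum_{z'}K^l_{zz'}<\theta\,k_z^l\sum_d w_{zd}\qquad\forall z,l,\tag{3}$$

with $\theta=1/2$. Sums and positive multiples of consistent AHRFs are consistent.

**Lemma 1:** In a consistent AHRF, let $Y$ be $l$-optimal for $X$ and $Y'$ be $l'$-optimal for $X'$, where possibly $l=l'$. If $X\cap X'=\emptyset$, then $Y\cap Y'=\emptyset$. Consequently $F_l(\emptyset)=0$ and

$$E(\mathbf x)=\kappa+P(\mathbf x)+\sum_l F_l(X_l).\tag{4}$$

*Proof:* Give label $l$ to $X\cup Y$, another label to the remaining pixels, and $L_F$ to the remaining auxiliary variables. Changing any $z\in Y$ to $L_F$ affects only $C_l$, and does not lower it. So more than half the child weight of $z$ lies in $X\cup Y$. The same holds for $Y'$.

A member of $Y\cap Y'$ in the lowest possible layer would therefore have a child in $(X\cup Y)\cap(X'\cup Y')$, which is impossible. Taking $X=X'=\emptyset$ and $Y=Y'$ gives $F_l(\emptyset)=0$. Finally, optimal sets for the different $X_l$ are disjoint, so the terms of (1) can be minimised simultaneously. □

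### 2.3 Cut Energies

Consider a directed graph with non-negative capacities whose nodes include $\mathcal V$. Its *terminal cut function* $f(X)$ is the least capacity leaving a node set $Z$ with $Z\cap\mathcal V=X$. A *cut energy* is a sum $\sum_l f_l(X_l)$ of terminal cut functions.

Every expansion move of a cut energy is a graph cut problem. To see this, complement the variables in the graphs of all labels except the one being expanded.

**Lemma 2:** Let $f\ge0$ vanish at $\emptyset$ and $\mathcal V$, and be the minimum over extra Boolean variables of a submodular quadratic. Then $f$ is a terminal cut function. In particular, every non-negative two-label AHRF energy that vanishes on both constant labellings is a terminal cut function of either label's pixel set.

*Proof:* Represent the quadratic by an $s$-$t$ network (Kolmogorov and Zabih, 2004), and pass to the residual network of a maximum flow. The minimum of the quadratic is zero, so it equals the residual cut capacity.

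There are cuts $Z_0$ and $Z_1$ of capacity zero containing no pixels and all pixels respectively. By submodularity we may take $Z_0\subseteq Z_1$. Replacing a cut $Z$ by $(Z\cup Z_0)\cap Z_1$ keeps its pixels and does not increase its capacity. No residual arc leaves $Z_0$ or $Z_1$, so the graph induced on $Z_1\setminus Z_0$ has terminal cut function $f$.

For an AHRF with labels $b,c$, encode pixel $i$ by $\Delta(x_i=c)$, and $z$ by the pair $\Delta(y_z=c)$, $\Delta(y_z\ne b)$. Then (1) is a submodular quadratic, and a large submodular penalty excludes the pair $(1,0)$. □

### 2.4 Statement of Results

For $f\ge0$, let $\lambda(f)$ be the infimum of the numbers $\lambda\ge1$ for which some consistent AHRF on the same pixels and labels satisfies

$$f(\mathbf x)\le E(\mathbf x)\le\lambda f(\mathbf x)\qquad\forall\mathbf x.$$

**Theorem 1:**

1. Let $|\mathcal L|=2$. Every non-negative AHRF energy $f$ that vanishes on constant labellings has $\lambda(f)\le n/2$. Some such energy has $\lambda(f)\ge\lfloor n/2\rfloor$.
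2. Let $|\mathcal L|\ge3$. Every cut energy has $\lambda(f)\le n-1$, and some cut energy has $\lambda(f)=n-1$.
3. Let $|\mathcal L|\ge3$ and $n\ge3$. Some non-negative AHRF energy that vanishes on constant labellings has $\lambda(f)=\infty$.

The examples in parts 1 and 2 are AHRFs with two auxiliary variables.

**Theorem 2:**

1. Let $|\mathcal L|\ge3$ and $c\in\mathcal L$. Every consistent energy differs from the label cost $\Delta(X_c\neq\emptyset)$ by at least $\frac12-\frac9{n+9}$ on some labelling.
2. For every $\theta>1/2$ and even $n\ge4$, there is an AHRF with three auxiliary variables, satisfying (3), whose energy differs from every consistent energy by at least $\frac14-O_\theta(1/n)$ on some labelling.

Consistent models attain errors $1/2$ and $1/4$ on these two targets.

**Theorem 3:** If an energy $f$ as in part 1 of Theorem 1 is unchanged by exchanging the two labels, then $\lambda(f)\le28\log_2n$.

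## 3 Relation to Previous Results

### 3.1 Approximation by Pairwise Models

The closest result is that of Devanur et al (2013). They show that directed cut functions without auxiliary nodes approximate every non-negative submodular function vanishing at $\emptyset$ and $\mathcal V$ within $n^2/4$, and that this is tight. Their extremal function is the one we use for two labels. Our upper bound also starts from their idea of covering a cut by minimum cuts rooted at single elements.

Their lower bound follows by inspecting the arcs between pixels. Ours must control an arbitrary number of hidden variables. For even $n$, the two results give the following worst-case factors on the binary energies of Theorem 1.

| Approximating model | Factor |
|---|---|
| Submodular pairwise field (Devanur et al, 2013) | $n^2/4$ |
| Consistent AHRF (Theorem 1) | $n/2$ |
| Unrestricted AHRF | $1$ |

For symmetric functions, they show that undirected graphs lose a factor between $n/4$ and $n-1$. Theorem 3 replaces this by a logarithm for consistent hierarchies and graph-representable targets. Its recursion follows the hierarchical decompositions of Räcke (2002) and Räcke et al (2014).

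### 3.2 Expressibility with Hidden Variables

Živný et al (2009) show that some submodular functions cannot be represented by graph cuts. Their tool is a conservative map that does not increase Hamming distance. Such maps constrain all graph-representable functions, so they cannot separate our binary examples from consistent models. Lemma 4 adapts their method, using a map defined only on the patterns that consistency permits.

### 3.3 Robust $P^n$ and Co-occurrence Potentials

The majority condition goes back to the Robust $P^n$ model of Kohli et al (2008). Russell et al (2010) and Ladický et al (2014) observe that it leaves each auxiliary variable at most one candidate label. Lemma 1 is a label-wise form of their observation.

Label costs and co-occurrence potentials are optimised by dedicated constructions (Delong et al, 2012; Ladický et al, 2010). Theorem 2 shows that, with three or more labels, consistent hierarchies cannot substitute for them. We know of no earlier lower bound specific to consistent hierarchies.

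## 4 Lower Bounds for Consistent Hierarchies

### 4.1 The Two-Segment Potential

Partition $\mathcal V$ into non-empty sets $T,H$, fix a label $c$, and let

$$h(\mathbf x)=\Delta(X_c\cap T\ne\emptyset)\,\Delta(H\not\subseteq X_c).$$

This is a cut energy, given by unit arcs from $T$ to a node $u$, from $u$ to $v$, and from $v$ to $H$.

It is also an AHRF energy. Give $u$ the children $T$ and $v$ the children $H$, with unit weights and slopes. Set $K^l_{uv}=1$, $r_u^c=|T|$, and $\psi_i(c)=1$ for $i\in T$. All other parameters are zero. For $l\neq c$ it is best to take $Y_l=\emptyset$. Writing $s=|X_c\cap T|$ and $t=|H\setminus X_c|$, the remaining choices are:

| $Y_c$ | $\emptyset$ | $\{u\}$ | $\{u,v\}$ | $\{v\}$ |
|---|---|---|---|---|
| Cost | $s$ | $1$ | $t$ | $s+t+1$ |

Their minimum is $h$.

### 4.2 Transfer of Modularity

The next lemma says that if the pixels of $T$ do not interact when $H$ carries a label, then they do not interact when $H$ lacks it.

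**Lemma 3:** In a consistent AHRF, if $A\mapsto F_l(H\cup A)$ is modular on subsets of $T$, then so is $A\mapsto F_l(A)$.

*Proof:* Throughout, optimal means $l$-optimal. By uncrossing, there is a largest optimal set $W$ for $H$. Each $H\cup\{i\}$, $i\in T$, has an optimal set $Y_i\supseteq W$. Put $W_i=\{i\}\cup(Y_i\setminus W)$.

For $i\ne j$, the hypothesis lets us uncross $Y_i$ and $Y_j$. Their intersection is optimal for $H$, so it equals $W$. Thus the sets $W_i$ are disjoint, and no arc of positive weight joins two of them. Repeated uncrossing also shows that $\bigcup_iY_i$ is optimal for $\mathcal V$.

Now let $A\subseteq T$. Uncrossing with $\bigcup_iY_i$ gives an optimal set for $A$ contained in $\bigcup_iY_i$. By Lemma 1 it avoids $W$, because $A\cap H=\emptyset$. Hence

$$F_l(A)=\min\Big\{C_l(Z):Z\subseteq\bigcup_iW_i,\ Z\cap\mathcal V=A\Big\}.$$

For such $Z$, (2) gives $C_l(Z)=\sum_iC_l(Z\cap W_i)$. The minimisation therefore separates, and its $i$th term depends only on whether $i\in A$. □

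### 4.3 Two Labels

Suppose a consistent energy satisfies $h\le E\le\lambda h$, and fix a label $b\ne c$. For $A\subseteq T$ and $B\subseteq H$, let $(A,B)$ denote the labelling that gives $c$ to $A\cup(H\setminus B)$ and $b$ to all other pixels. For a function $\Phi$ of labellings, define

$$I_\Phi(A,B)=\Phi(A,B)-\Phi(A,\emptyset)-\Phi(\emptyset,B)+\Phi(\emptyset,\emptyset).\tag{5}$$

If $\Phi$ is submodular in $X_c$, then $I_\Phi$ is non-negative and non-decreasing in both arguments, by diminishing returns. This applies to $P$, $F_c(X_c)$ and $F_b(\mathcal V\setminus X_c)$. We write $I_P,I_c,I_b$ for the resulting functions.

The energy $E$ vanishes on the faces $A=\emptyset$ and $B=\emptyset$. So (4) gives

$$E(A,B)=I_P(A,B)+I_c(A,B)+I_b(A,B).$$

Submodular functions with a constant sum are all modular. Thus $F_c(H\cup A)$ is modular in $A$, and $F_b(T\cup B)$ is modular in $B$. By Lemma 3,

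$$I_c(A,H)=F_c(A)-F_c(H\cup A)+F_c(H)$$

is additive in $A$. Exchanging $T$ and $H$ shows that $I_b(T,B)$ is additive in $B$. As $P$ is pairwise, $I_P$ is additive in each argument.

Take $|T|=\lfloor n/2\rfloor$ and an injection $\pi:T\to H$. By additivity and monotonicity, each of the three functions satisfies $I(T,H)\ge\sum_{i\in T}I(\{i\},\{\pi(i)\})$. Therefore

$$\lambda\ge E(T,H)\ge\sum_{i\in T}E(\{i\},\{\pi(i)\})\ge\lfloor n/2\rfloor.$$

This is the lower bound in part 1 of Theorem 1.

### 4.4 Three or More Labels

Take $|H|=1$ and a third label $a$. Now $E$ also vanishes on all of $\{a,b\}^{\mathcal V}$. On these labellings (4) is a constant sum of submodular functions of $X_b$, so $F_b$ is modular and $I_b=0$. The additivity of $I_c(\cdot,H)$ and $I_P(\cdot,H)$ then gives

$$\lambda\ge E(T,H)=\sum_{i\in T}E(\{i\},H)\ge n-1.$$

This is the lower bound in part 2.

For part 3, put $(l_1,l_2,l_3)=(a,b,c)$. For $i=1,2,3$, let $u_i$ have pixel $i$ as its only child, with unit weight and zero rewards. Its slope is zero for the two labels in $\{a,b,c\}\setminus\{l_i\}$ and one otherwise. Let $z$ have children $u_1,u_2,u_3$, with unit weights, slopes and rewards. With $\kappa=1$ and no other terms, the energy is

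$$f(\mathbf x)=\min\Big\{1,\ \min_{i\le3}\Delta(x_i\ne l_i),\ \min_{l\notin\{a,b,c\}}\sum_{i\le3}\Delta(x_i\ne l)\Big\}.$$

It is non-negative and vanishes on constant labellings.

Fix any other pixels, and restrict $(x_1,x_2,x_3)$ to the cube $\{a,b\}\times\{b,c\}\times\{c,a\}$. There $f$ is one at $(b,c,a)$ and zero elsewhere. Each $F_l(X_l)$ and each $\psi_{ij}$ in (4) depends on at most two coordinates of this cube. A consistent energy therefore has equal sums over the even and odd vertices. If it vanishes at seven vertices, it vanishes at the eighth. Hence $\lambda(f)=\infty$.

## 5 Lower Bounds under Additive Error

### 5.1 An Inequality for Consistent Models

Let $R$ be a uniformly random subset of $\mathcal V$.

**Lemma 4:** In a consistent AHRF, for each label $l$,

$$8\,\mathbb E F_l(R)\ge3F_l(\mathcal V)+\sum_{i\in\mathcal V}F_l(\{i\}).$$

*Proof:* For each $X\subseteq\mathcal V$, let $Z(X)$ be $X$ together with an $l$-optimal set for it. For each variable $p$, put $\mathcal F_p=\{X:p\in Z(X)\}$. For a pixel $i$, this is $\mathcal D_i=\{X:i\in X\}$. By Lemma 1, no $\mathcal F_p$ contains both a set and its complement. So $\Pr(\mathcal F_p)\le1/2$ under the uniform measure.

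For any family $\mathcal F$ with $\Pr(\mathcal F)\le1/2$, define

$$\begin{aligned}
\sigma_*(\mathcal F)&=\min\{8\Pr(\mathcal F),3\},\\
\sigma_i(\mathcal F)&=\big(8\Pr(\mathcal F\cap\mathcal D_i)-3\big)_+\qquad(i\in\mathcal V),\\
\sigma_\circ(\mathcal F)&=8\Pr(\mathcal F)-\sigma_*(\mathcal F)-\textstyle\sum_i\sigma_i(\mathcal F).
\end{aligned}$$

At most one $\sigma_i$ is positive, since two would give $\Pr(\mathcal F)>\frac38+\frac38-\frac14=\frac12$. It follows that

$$\sigma_\circ(\mathcal F)=\min\Big\{(8\Pr(\mathcal F)-3)_+,\ \min_i8\Pr(\mathcal F\setminus\mathcal D_i)\Big\}.$$

Thus the functions $\sigma_s$, for $s\in\mathcal V\cup\{*,\circ\}$, are non-negative, are monotone under inclusion, and sum to $8\Pr(\mathcal F)$. In particular,

$$\sum_s\big(\sigma_s(\mathcal F_p)-\sigma_s(\mathcal F_q)\big)_+\le\sum_s\big(\sigma_s(\mathcal F_p)-\sigma_s(\mathcal F_p\cap\mathcal F_q)\big)=8\Pr(\mathcal F_p\setminus\mathcal F_q).$$

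Let $Z_{s,t}=\{p:\sigma_s(\mathcal F_p)>t\}$. Integrating (2) term by term gives

$$\sum_s\int_0^\infty C_l(Z_{s,t})\,dt\le8\sum_p\nu_p\Pr(\mathcal F_p)+8\sum_{p,q}e_{pq}\Pr(\mathcal F_p\setminus\mathcal F_q)=8\,\mathbb EF_l(R).$$

On $\mathcal D_i$ we have $\sigma_*=3$ and $\sigma_i=1$, and the other functions vanish. Hence:

- $Z_{*,t}$ contains every pixel for $t<3$, and is empty afterwards;
- $Z_{i,t}$ has $i$ as its only pixel for $t<1$, and is empty afterwards;
- $Z_{\circ,t}$ contains no pixel, so it costs at least $F_l(\emptyset)=0$.

The sum of integrals is therefore at least $3F_l(\mathcal V)+\sum_iF_l(\{i\})$. □

Define

$$\rho_l(X)=\sum_{i\in X}F_l(\{i\})-F_l(X),\qquad\tau_l=\rho_l(\mathcal V).$$

The function $\rho_l$ is supermodular and vanishes on sets of size at most one, so it is non-negative and monotone. Lemma 4 says that $\mathbb E\rho_l(R)\le\frac38\tau_l$, and (4) becomes

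$$E(\mathbf x)=\kappa+P(\mathbf x)+\sum_iF_{x_i}(\{i\})-\sum_l\rho_l(X_l).\tag{6}$$

Let $\omega=\max E-\min E$. For distinct labels $l,l'$, put $P_{ll'}=\sum_{ij}\big(\psi_{ij}(l,l')+\psi_{ij}(l',l)\big)$. The mean of $E$ over $\{l,l'\}^{\mathcal V}$ exceeds its mean over the two constant labellings by

$$\tfrac14P_{ll'}+\big(\tfrac12\tau_l-\mathbb E\rho_l(R)\big)+\big(\tfrac12\tau_{l'}-\mathbb E\rho_{l'}(R)\big).$$

This difference is at most $\omega$, so

$$\tau_l+\tau_{l'}+2P_{ll'}\le8\omega.\tag{7}$$

Thus a consistent model cannot produce an energy of small range by cancelling large higher-order terms against unary terms or against each other.

### 5.2 Sensitivity to Single Pixels

**Lemma 5:** Let $E$ be a consistent energy with range $\omega$.

1. For any partition $T,H$ and injection $\pi:T\to H$, the differences (5) satisfy $\sum_{i\in T}I_E(\{i\},\{\pi(i)\})\le8\omega$.
2. Let $a,b,c$ be distinct labels and $\mathbf x$ be uniform on $\{a,b\}^{\mathcal V}$. Let $\mathbf x^i$ be $\mathbf x$ with pixel $i$ changed to $c$. Then $\sum_i\mathbb E[E(\mathbf x^i)-E(\mathbf x)]\le9\omega$.

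*Proof:* By monotonicity of $\rho_c$,

$$I_c(\{i\},\{\pi(i)\})\le\rho_c(H\cup\{i\})-\rho_c(H).$$

By supermodularity, these bounds sum to at most $\tau_c$. Likewise the terms $I_b$ sum to at most $\tau_b$, and the terms $I_P$ sum to at most $P_{bc}$. Part 1 follows from (7).

For part 2 we bound the contribution of each term of (6). The constant labelling $l$ has energy $\kappa+\sum_iF_l(\{i\})-\tau_l$. The unary terms therefore contribute at most $\omega+\tau_c-(\tau_a+\tau_b)/2$. The term $P$ contributes at most $(P_{ac}+P_{bc})/2$, and $\rho_c$ contributes nothing. For $l\in\{a,b\}$, the term $-\rho_l$ contributes

$$\mathbb E\sum_{i\in R}\big[\rho_l(R)-\rho_l(R\setminus\{i\})\big]=\mathbb E\sum_{i\notin R}\big[\rho_l(R\cup\{i\})-\rho_l(R)\big]\le\tau_l.$$

By (7), the total is at most

$$\omega+\tfrac12(\tau_a+\tau_c+P_{ac})+\tfrac12(\tau_b+\tau_c+P_{bc})\le9\omega.\qquad\square$$

### 5.3 Label Costs

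Suppose a consistent $E$ is within $\delta$ of $\Delta(X_c\ne\emptyset)$ everywhere. Then $\omega\le1+2\delta$, and each difference in part 2 of Lemma 5 is at least $1-2\delta$. Hence $n(1-2\delta)\le9(1+2\delta)$, which gives

$$\delta\ge\frac12-\frac9{n+9}.$$

The constant $1/2$ has error $1/2$. This proves part 1 of Theorem 2.

### 5.4 Sharpness of the Majority Threshold

Given $\theta>1/2$, choose $K\ge1$ with $K+1<2\theta K$. Split the pixels into equal halves $T,H$. Let $u,v$ have these halves as children, with unit weights, slopes $3K$ and zero rewards. Let $z$ have children $u,v$, with weights $n/2$, slopes $2K/n$ and rewards $K+1$. Set $\kappa=K+1$. This model satisfies (3).

Giving $z$ the label $L_F$ costs $K+1$. Giving it $l$ costs $K$ for each half that is not entirely $l$. Writing $m_S=\Delta(\mathbf x\text{ is not constant on }S)$, the energy is

$$f=K\,m_{\mathcal V}+m_Tm_H.$$

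It has range $K+1$, and $I_f(\{i\},\{j\})=1$ for all $i\in T$, $j\in H$. If a consistent $E$ is within $\delta\le1/4$ of $f$, part 1 of Lemma 5 gives $\frac n2(1-4\delta)\le8(K+\frac32)$. So

$$\delta\ge\frac14-\frac{4K+6}{n}.$$

Conversely, $K m_{\mathcal V}+(m_T+m_H)/2-1/4$ has error $1/4$. Each $m_S$ is a consistent energy, given by one auxiliary variable with children $S$, unit weights and rewards, slopes $3$ and $\kappa=1$. This completes the proof of Theorem 2.

## 6 Graph Constructions for the Upper Bounds

### 6.1 Construction for a Single Source

Consider a directed graph on $N$ nodes that include $\mathcal V$. For $i\in X$, let $p_i(X)$ be the value of a maximum flow from $i$ to $\mathcal V\setminus X$. For $i\notin X$, let $p_i(X)=0$.

We unroll the graph into layers, as in the time-expanded networks of Ford and Fulkerson (1958). We then obtain consistency by tying every auxiliary variable to pixel $i$.

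**Lemma 6:** For each label $l$ and $0<\varepsilon\le1$, some consistent AHRF with $O(N^2/\varepsilon)$ auxiliary variables has energy between $p_i(X_l)$ and $(1+\varepsilon)p_i(X_l)$.

*Proof:* Let $D=\lceil N(1+1/\varepsilon)\rceil$, and let $\Gamma$ exceed the total capacity. Each layer $t=1,\dots,D+1$ contains a copy $(v,t)$ of every node $v$. We write $(v,0)$ for pixel $v$. The children of $(v,t)$ are as follows, with weights added when children coincide:

- $(u,t-1)$, with weight $\operatorname{cap}(v,u)/D$, for each arc $v\to u$, if $t\ge2$;
- $(v,t-1)$, with weight $M_t$, if that variable exists;
- $(i,t-1)$, with weight $M_t$.

All slopes are one. The variable $(i,D+1)$ has reward $\Gamma$ for label $l$, and $\psi_i(l)=\Gamma$. All other terms are zero.

Working downwards, choose $M_t$ to exceed both $2\Gamma$ and twice the total weight that any variable of layer $t$ receives from its parents. Then (3) holds with $\theta=1/2$. We have $F_{l'}=0$ for $l'\ne l$, so the energy is $F_l(X_l)$.

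Suppose $i\notin X$. A lowest member $(v,t)$ of any non-empty $Y$ pays $M_t>\Gamma$ for its child $(i,t-1)$. Hence $F_l(X)=0$.

Suppose $i\in X$. Then $F_l(X)$ is the smaller of $\Gamma$ and the minimum cut from $(i,D+1)$ to the pixels $\mathcal V\setminus X$ in the layered graph. Copying a minimum cut of the original graph into every layer gives $F_l(X)\le p_i(X)<\Gamma$.

For the reverse bound, decompose a maximum flow into simple paths. For each $t$ with $N\le t\le D+1$, send a $1/D$ share of each path downwards from $(i,t)$. Supply it through the copies of $i$, and deliver it through the copies of its endpoint. Each copy of an original arc carries at most one share of each path, and the arcs of weight $M_t$ carry less than $\Gamma$. The flow is feasible, so

$$F_l(X)\ge(1-N/D)\,p_i(X)\ge p_i(X)/(1+\varepsilon).$$

Scaling the model by $1+\varepsilon$ finishes the proof. □

### 6.2 Construction for Cut Energies

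A terminal cut function $f$ satisfies

$$f(X)\le\sum_ip_i(X)\le|X|\,f(X).\tag{8}$$

For the first inequality, take the union of the source sides of the minimum cuts for $i\in X$. Its pixel set is $X$, and cut capacity is subadditive. For the second, note that $p_i(X)\le f(X)$.

Since $f(\mathcal V)=0$, the factor in (8) is at most $n-1$. Applying Lemma 6 to every pixel and label, and letting $\varepsilon\to0$, proves the upper bound in part 2 of Theorem 1.

With two labels $b,c$, Lemma 2 represents the energy as a terminal cut function of $X_c$, and also of $X_b$. The average of the two resulting models has factor at most $(1+\varepsilon)(|X_c|+|X_b|)/2=(1+\varepsilon)n/2$. This completes the proof of Theorem 1.

### 6.3 Construction for Symmetric Energies

Let $f$ be a terminal cut function with $f(X)=f(\mathcal V\setminus X)$. By submodularity and symmetry, both $f(A\cup B)$ and $f(A\setminus B)$ are at most $f(A)+f(B)$.

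For $A\subseteq Q\subseteq\mathcal V$, put

$$f_Q(A)=\tfrac12\big[f(A)+f(Q\setminus A)-f(Q)\big].$$

Then $0\le f_Q\le f$. By Lemma 2, $f_Q$ is a symmetric terminal cut function on $Q$.

**Lemma 7:** Let $Q'=\mathcal V\setminus Q$, and suppose $X\cap Q\subseteq Z\subseteq Q$ and $X\cap Q'\subseteq Z'\subseteq Q'$. Then

$$0\le f(X)-f_Q(X\cap Q)-f_{Q'}(X\cap Q')\le f(Z)+f(Z').$$

*Proof:* Submodularity and symmetry give $f(X)+f(Q)\ge f(X\cap Q)+f(Q'\setminus X)$. Adding the same inequality with $Q,Q'$ exchanged proves the left-hand bound.

For $A=X\cap Q$, diminishing returns gives

$$2\big[f(A)-f_Q(A)\big]=f(A)+f(Q')-f(A\cup Q')\le f(Z)+f(Q')-f(Z\cup Q')\le2f(Z).$$

The same holds for $Q'$. The right-hand bound now follows from $f(X)\le f(X\cap Q)+f(X\cap Q')$. □

*Proof of Theorem 3:* Among all partitions of $\mathcal V$ into parts of size at most $n/2$, choose one minimising $\sum_jf(Q_j)$. If there are four or more parts, the two smallest can be merged at no extra cost. So we may take three parts, possibly with one empty.

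If $|X|\le n/2$, comparison with the partition into $X$ and the sets $Q_j\setminus X$ gives $\sum_j[f(Q_j)-f(Q_j\setminus X)]\le f(X)$. Also,

$$f(X\cap Q_j)\le f(X)+f(Q_j)-f(X\cup Q_j)\le2f(X)+f(Q_j)-f(Q_j\setminus X).$$

Hence $\sum_jf(X\cap Q_j)\le7f(X)$ for such $X$. Define

$$q(X)=\sum_j\min\{f(Z):X\cap Q_j\subseteq Z\subseteq Q_j\},\qquad\bar q(X)=\min\{q(X),q(\mathcal V\setminus X)\}.$$

We have shown that $\bar q\le7f$.

Apply Lemma 7 to $f$ with parts $Q_1$ and $Q_2\cup Q_3$, and then to $f_{Q_2\cup Q_3}$ with parts $Q_2$ and $Q_3$. Use the minimisers in $q(X)$ as the enclosing sets, taking the union of the last two in the first application. This gives symmetric terminal cut functions $f_j$ on $Q_j$, independent of $X$, with

$$0\le f(X)-\sum_jf_j(X\cap Q_j)\le2q(X).\tag{9}$$

The middle expression is unchanged by complementing $X$, so it is at most $2\bar q(X)$.

It remains to represent $\bar q$. Take three reversed copies of the graph of $f$. In copy $j$, merge $\mathcal V\setminus Q_j$ into a common source $s$. Join each node of $Q_j$ by an arc of large capacity to a new leaf, which now serves as its pixel. In this graph, $q(X)$ is the maximum flow from $s$ to $X$. After adding an arc $i\to s$ of large capacity, we have $p_i(X)=\Delta(i\in X)\,q(\mathcal V\setminus X)$.

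Let $\mu_i$ be the amount reaching pixel $i$ in a maximum flow from $s$ to $\mathcal V$. Then $\mu(X)\le q(X)\le q(\mathcal V)=\mu(\mathcal V)$. Consequently,

$$\beta(X)=\frac{\mu(X)\,q(\mathcal V\setminus X)+\mu(\mathcal V\setminus X)\,q(X)}{q(\mathcal V)}$$

lies between $\bar q(X)$ and $2\bar q(X)$. We set $\beta=0$ if $q(\mathcal V)=0$. The function $\beta$ is a non-negative combination of the functions $p_i(X_c)$ and $p_i(X_b)$, so Lemma 6 realises it within $1+\varepsilon$.

By (9), we have $\sum_jf_j\le f\le\sum_jf_j+2\beta$, and $2\beta\le28f$. We represent each $f_j$ recursively, noting that it is zero when $|Q_j|\le1$. There are at most $\log_2n$ levels of recursion, and each contributes at most $28(1+\varepsilon)f$. Letting $\varepsilon\to0$ proves the theorem. □

## 7 Conclusion

We have shown that hierarchical consistency restricts the energies an AHRF can express, and that more layers or segments do not remove the restriction. On cut energies, the worst-case loss is $n/2$ for two labels and even $n$, and $n-1$ for three or more labels. In the latter case, a consistent hierarchy approximates a label cost scarcely better than a constant does.

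These results concern energies, and do not measure labelling accuracy on a particular data set. They also use the local definition of consistency, which constrains every labelling rather than only those of minimal cost. We leave open whether the logarithm in Theorem 3 is necessary, and whether the upper bounds of Theorem 1 can be attained with a bounded number of layers.
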